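# Diverse Priors for Digital Representatives in Collective Decision-Making: A Sharp Minimax Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In the digital representative game of Chen, Huang and Luo, team members pay to move a generative AI (GenAI) from its prior toward their own preferences, and the team adopts the average output. All representatives share one prior. We ask what happens when the priors differ, and which priors a team should be given.

We consider $n$ members with preferences in $[-1,1]$, complete information, and a common smooth, strictly convex communication cost with a positive trigger price. For large $n$, every shared prior and every fixed assignment of priors has worst-case excess team loss $\Omega(n)$. Priors assigned by lottery do much better. The minimax expected excess loss, communication included, is
$$\left(\tfrac12+o(1)\right)\sqrt{\bar p\,n\ln n},$$
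where $\bar p$ is the harmonic mean of the marginal price of fidelity. An asymptotically optimal lottery hands out opposed pairs of priors, the $j$-th pair having size proportional to $1/\sqrt j$. These priors lie far outside the range of preferences, and we prove that extreme priors are necessary. We also show how the choice of priors makes plain averaging approximate a quantile or an $L^q$-center of the true preferences.

## 1 Introduction

A GenAI representative that is told nothing still speaks: it reports its prior. Chen, Huang and Luo [1] studied how much two team members tell their representatives when communication is costly. They found that aligned members free-ride, while conflicting members compete and reveal more.

Free-riding is more damaging in a large team, since each member controls only a $1/n$ share of the average. With a fixed shared prior and bounded preferences, everyone eventually stays silent and the prior becomes the decision.

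Members need not use the same GenAI, however. A team cannot choose whether its members conflict, but it can choose representatives that do. This suggests a first question.

**Key Question 1.** *What does a team decide when its representatives have different priors?*

A member corrects a prior only when it pulls the decision in a direction that she dislikes. With opposed priors, her silence therefore acts as a vote. The size of her prior determines the weight of this vote and the dissatisfaction needed to change it. The priors thus become an instrument of design.

**Key Question 2.** *Which priors should a team receive from someone who does not know its preferences, and how small can its loss be?*

We keep the payoffs, averaging rule and complete information of [1]. We take preferences in $[-1,1]$ and a common smooth, strictly convex cost with a positive trigger price. Our contributions are the following.

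- **Priors as a Voting Rule.** If $k$ representatives lean far right and the other $n-k$ equally far left, the decision approaches the interval between the $k$-th and $(k+1)$-th lowest preferences. In large teams, symmetric power-law priors of scale $n$ and tail index $q>1$ select the $L^q$-center, whatever the shape of the cost.
- **An Asymptotically Optimal Design.** An explicit lottery has worst-case expected excess loss $(\frac12+o(1))\sqrt{\bar p\,n\ln n}$. Shared priors, fixed assignments and direct participation by everyone all lose $\Omega(n)$.
- **A Matching Lower Bound.** No distribution over prior profiles improves the rate or the constant.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 answer the two questions. Section 6 gives an example and Section 7 concludes. All proofs are in the appendices.

## 2 Related Work

**GenAI as a Proxy for Humans.** The closest work is [1], which builds on the single-user model of Castro, Gao and Martin [2]. The latter showed that slightly over-representing unusual preferences in a common prior can raise population utility. Kleinberg and Raghavan [3] showed that sharing one ranking algorithm can lower welfare. *We optimize over profiles of priors, and the gain from diversity comes from members' incentives to communicate.*

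**Defaults as Incentives.** The idea that a bad default can force disclosure is due to Ayres and Gertner [4]; see also Carroll et al. [5]. Che and Kartik [6] showed that differences of opinion encourage information acquisition. Camara, Immorlica and Lucier [7] elicit costly preferences using transfers. *Our defaults interact through one collective decision, and we find their minimax performance without transfers.*

**Average and Costly Voting.** With free, bounded messages, strategic averaging yields generalized medians [8, 9]. Our Proposition 3 is a costly-revelation relative of this fact. Costly attendance makes meetings small and extreme [10]. Quadratic voting makes influence proportional to preference intensity by pricing votes quadratically [11]. *Here the designer cannot choose the cost, and a quadratic cost arises in expectation from the lottery over priors.*

## 3 System Model

Suppose that Alice and Bob both want a lively weekend, but neither finds it worthwhile to tell a neutral GenAI so. Now give Alice a very quiet representative and Bob a very lively one. Bob leaves his alone, while a little effort by Alice removes a large distortion. Section 6 shows that both can end up better off.

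**Members and Representatives.** Member $m\in\{1,\dots,n\}$ has preference $\theta_m\in[-1,1]$ and a representative with prior $\mu_m\in\mathbb R$. Write $\bar\theta$ and $\bar\mu$ for the averages.

In [1], a revelation level $\alpha$ buys weight $\lambda(\alpha)$ at cost $c(\alpha)$. We use the *fidelity* $w=\lambda(\alpha)$ as the strategy, with cost $g=c\circ\lambda^{-1}$. Throughout, $g$ is continuously differentiable and strictly convex on $[0,1)$, with
$$g(0)=0,\qquad g'(0)>0,\qquad \lim_{w\to1}g(w)=\infty .$$
Asymptotic statements fix $g$ and let $n\to\infty$.

**Team Decision and Loss.** Representative $m$ outputs $y_m=w_m\theta_m+(1-w_m)\mu_m$. The team decision is $x=\frac1n\sum_m y_m$.

**Definition 1 (Digital Representative Game with Diverse Priors).** Knowing $\theta$ and $\mu$, the members simultaneously choose $w_m\in[0,1)$. Member $m$ minimizes $L_m=(\theta_m-x)^2+g(w_m)$.

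The game of [1] has $n=2$ and $\mu_1=\mu_2$.

## 4 Game-Theoretical Analysis

We use four quantities.

1. The *trigger price* is $p=g'(0)$, as in [1].
2. The *directional diversity* of member $m$ is $d_m=\theta_m-\mu_m$.
3. The *fidelity response* is $\Lambda(t)=0$ for $t\le p$ and $\Lambda(t)=(g')^{-1}(t)$ for $t>p$. It is continuous, nondecreasing and tends to $1$. Its cost is $G=g\circ\Lambda$.
4. The *pull* is $s(\gamma,u)=\gamma\Lambda(2\gamma u)$. It is nondecreasing in each argument, vanishes when $\gamma u\le0$, and satisfies $s(-\gamma,-u)=-s(\gamma,u)$.

### 4.1 Best Response Analysis

**Proposition 1 (Best Response).** *In a profile with decision $x$, member $m$ plays a best response if and only if*
$$w_m=\Lambda\big(2d_m(\theta_m-x)/n\big).$$

See Appendix A for the proof. A prior of order $n$ offsets the factor $1/n$ that causes free-riding.

### 4.2 Nash Equilibrium

**Equilibrium Characterization.** As usual in aggregative games [12], the equilibrium reduces to one equation.

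**Theorem 2 (Nash Equilibrium).** *The game has a unique Nash equilibrium $w^*$. Its decision $x^*$ is the unique fixed point of the nonincreasing function*
$$T(x)=\bar\mu+\sum_m s(d_m/n,\ \theta_m-x).$$

This is also proved in Appendix A.

**Equilibrium Properties.** Let $\theta_{(1)}\le\dots\le\theta_{(n)}$ be the ordered preferences.

**Proposition 3 (Opposed Priors).** *Let $1\le k<n$ and $M\ge4n$. Suppose that any $k$ members have prior $M$ and the rest have prior $-M$. Then*
$$\theta_{(k)}-\delta<x^*<\theta_{(k+1)}+\delta,\qquad \delta=\frac{n\,g'(1-\frac1{2n})}{2(M-1)}.$$

See Appendix B.1. With two very extreme GenAIs in equal shares, averaging returns an approximate median, regardless of who receives which.

**Proposition 4 (Large Teams).** *Let the $\theta_m$ be i.i.d. with law $Q$. Independently, let $\mu_m=-n\gamma_m$, where the $\gamma_m$ are i.i.d. with a symmetric integrable law $\nu\ne\delta_0$. Put*
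$$\psi(u)=\int s(\gamma,u)\,d\nu(\gamma),\qquad \rho(u)=\int_0^u\psi .$$

1. *Almost surely, the distance from $x^*$ to the minimizers of $\int\rho(\theta-x)\,dQ(\theta)$ tends to zero.*
2. *If $\nu$ has density proportional to $|\gamma|^{-q-1}$ on $|\gamma|\ge p/4$, with $q>1$, then $x^*$ converges almost surely to the minimizer of $\int|\theta-x|^q\,dQ(\theta)$.*

See Appendix B.2. The distribution of priors therefore determines which welfare function a large team optimizes. Tail index $2$ selects the mean, which minimizes team preference loss.

## 5 Equilibrium Outcomes of Diverse Priors

We measure the team total loss against the smallest possible preference loss, $\sum_m(\theta_m-\bar\theta)^2$.

**Definition 2 (Design and Excess Loss).** The *excess loss* at equilibrium is
$$R(\mu,\theta)=n(x^*-\bar\theta)^2+\sum_m g(w_m^*).$$
A *design* $\mathcal D$ is a probability distribution over $\mu\in\mathbb R^n$. The priors are drawn and announced before play. The design's worst-case excess loss is
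$$R(\mathcal D)=\sup_{\theta\in[-1,1]^n}E_{\mu\sim\mathcal D}\,R(\mu,\theta).$$

### 5.1 Baselines

Direct participation at the manual cost $C$ of [1] has excess loss $Cn$. Three natural restrictions on designs are also expensive.

**Proposition 5 (Restricted Designs).** *For all sufficiently large $n$:*

1. *If all members share one prior, possibly random, then $R(\mathcal D)\ge n-4$.*
2. *If $\mathcal D$ is deterministic, then $R(\mathcal D)\ge n\min\{1/36,\ G(5p/4)/3\}$.*
3. *If all priors lie in $[-M,M]$, then $R(\mathcal D)\ge\frac n2\min\{1,\ pn/(2M+2)\}^2$.*

See Appendix C.2. Ignoring the members and choosing $0$ loses at most $n$. In the worst case, a shared GenAI is thus essentially no better than not asking.

### 5.2 Outcome Comparison

Define the *harmonic price*
$$\bar p=\left(\int_0^1\frac{dw}{g'(w)}\right)^{-1}.$$

**Definition 3 (Ladder Design).** Put
$$A=\frac{\bar p}{16}\sqrt{\bar p\,n\ln n},\qquad J=\lceil64A/p^2\rceil .$$
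For $n\ge2J$, assign the $2J$ priors
$$\pm\,n\sqrt{A/j},\qquad j=1,\dots,J,$$
to distinct members uniformly at random. Everyone else receives prior $0$.

**Theorem 6 (Minimax Excess Loss).** *For every cost $g$ as in Section 3,*
$$\inf_{\mathcal D}R(\mathcal D)=\left(\tfrac12+o(1)\right)\sqrt{\bar p\,n\ln n},$$
*and the ladder design attains this value asymptotically.*

Appendices C.3 and C.4 prove the two bounds. Three features of the result deserve comment.

First, the excess loss per member tends to zero, although only $O(\sqrt{n\ln n})$ members ever communicate. For any fixed $C>0$, the ladder eventually beats direct participation by everyone in expected team total loss, for every preference profile.

Second, the ladder reproduces quadratic voting on average. Put $N=4A/\bar p$. At distance $u$ from the decision, its rungs together pull about $Nu$ and cost about $Nu^2$. The shape of $g$ enters these expressions only through $\bar p$.

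Third, the logarithm comes from the trigger price. Only a very extreme prior reacts to mild dissatisfaction, and its holder casts a large vote when she is strongly dissatisfied. An accurate design needs such priors at every scale of dissatisfaction from about $n^{-1/4}$ to $1$. Each scale adds the same variance.

The top rung has size $n^{5/4+o(1)}$. By Proposition 5(3), no design attains the optimal rate with a smaller exponent.

## 6 Numerical Results

Take the cost $g(w)=-\beta\ln(1-w)$ used in [1]. Then $\bar p=2\beta$, and the minimax value is $(1+o(1))\sqrt{\beta n\ln n/2}$.

For a small example, let $\beta=1$ and assign priors $\pm M$ to Alice and Bob by a coin toss. By Proposition 1, a revealing member's output is $\theta_m-1/(\theta_m-x^*)$. This gives the following equilibria in closed form.

| $M$ | $x^*$ for $\theta=(1,1)$ | Excess loss for $(1,1)$ | Expected excess loss for $(1,-1)$ |
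|---|---|---|---|
| $0$ | $0$ | $2$ | $0$ |
| $2$ | $1/2$ | $\frac12+\ln\frac32\approx0.91$ | $\ln3\approx1.10$ |
| $4.5$ | $3/4$ | $\frac18+\ln\frac{11}8\approx0.44$ | $\ln5.5\approx1.70$ |

**Observation 1.** In this example, opposed priors help the aligned team and make the conflicting team waste effort. The scale $A$ balances accuracy against such effort in large teams.

## 7 Conclusion

A lottery over biased representatives can represent a large team well in the worst case, whereas a shared representative cannot. We determined the best excess loss under averaging, including its leading constant.

The result relies on complete information, identical costs, and the validity of the learning model for very distant priors. Its optimality is among designs of priors. Polling $k$ random members by hand, which abandons both representatives and equal weights, loses at most $n/k+Ck$ and so avoids the logarithm. Private preferences and unequal costs remain open.

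## Appendix A: Proofs of Proposition 1 and Theorem 2

The loss $L_m$ is strictly convex in $w_m$ and diverges as $w_m\to1$. This remains true against mixed strategies, so best responses are unique and pure. The derivative is $g'(w_m)-2d_m(\theta_m-x)/n$. The first-order condition on $[0,1)$ is Proposition 1.

Substituting into $x=\bar\mu+\frac1n\sum_m w_md_m$ gives $x=T(x)$. Conversely, a fixed point defines an equilibrium through Proposition 1. Since $T$ is continuous and nonincreasing, it has exactly one fixed point. ∎

In particular, $x^*-t$ always has the sign of $T(t)-t$.

## Appendix B: Equilibrium Properties

### B.1 Proof of Proposition 3

Suppose that $x^*\ge\theta_{(k+1)}+\delta$. Call $m$ *low* if $\theta_m\le x^*-\delta$. At least $k+1$ members are low. Let $a$ of them have prior $M$.

- Each of these $a$ members has $w_m^*\ge\Lambda(2(M-1)\delta/n)=1-\frac1{2n}$, so her output is at most $1+\frac M{2n}$.
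- At least $k+1-a$ low members have prior $-M$. They are silent and output $-M$.
- The other $k-a$ members with prior $M$ output at most $M$.
- Everyone else outputs at most $1$.

Summing gives $nx^*\le n-M/2\le-n$, which contradicts $x^*>-1$. Reflection gives the lower bound. ∎

### B.2 Proof of Proposition 4

We follow the usual consistency argument for monotone M-estimators [13]. The function $h(x)=\int\psi(\theta-x)\,dQ$ is continuous and nonincreasing. It is positive for very negative $x$ and negative for very positive $x$. Its zeros form a compact interval, which is the set of minimizers in part 1.

For fixed $x$,
$$\frac{T(x)-x}{n}=-\frac xn-\frac1n\sum_m\gamma_m+\frac1n\sum_m s(\gamma_m+\theta_m/n,\ \theta_m-x).$$
For $n\ge1/\epsilon$, each term of the last sum lies between $s(\gamma_m-\epsilon,\theta_m-x)$ and $s(\gamma_m+\epsilon,\theta_m-x)$. Apply the strong law, and then let $\epsilon\to0$ by dominated convergence. The displayed expression tends to $h(x)$ almost surely. Applying this at rational points on either side of the zero set proves part 1.

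In part 2, for $0<u\le2$ we have $s(\gamma,u)=0$ whenever $\gamma\le p/4$. Hence
$$\psi(u)\propto\int_0^\infty\gamma^{-q}\Lambda(2\gamma u)\,d\gamma\propto u^{q-1}.$$
Also $\psi$ is odd and nonzero away from $0$, so $h$ has no zero outside $[-1,1]$. Its unique zero is therefore the $L^q$-center. ∎

## Appendix C: Equilibrium Outcomes

Write $\ell=\ln n$ and $R_n=\frac12\sqrt{\bar pn\ell}$, and assume that $n$ is large.

### C.1 Preliminaries

Let $X$ be a sum of independent variables with ranges of lengths $b_k$, and put $V=\frac14\sum b_k^2$. Then $\operatorname{Var}X\le V$, and Hoeffding's inequality [14] gives
$$P\big(X-EX\ge z\sqrt V\big)\le e^{-z^2/2}\qquad(z\ge0).\tag{1}$$

For a prior profile $\mu$, define
$$a_m(t)=s\big((t-\mu_m)/n,\ t\big),\qquad S(\theta)=\bar\mu+\sum_m a_m(\theta_m).$$
Each $a_m$ is nondecreasing, with $a_m(0)=0$. Since $S(\theta)=T(0)$, **the decision $x^*$ has the sign of $S(\theta)$**.

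For $t\ge0$, monotonicity of $s$ in its first argument gives $T(t)\ge S(\theta-t\mathbf 1)$ and $T(-t)\le S(\theta+t\mathbf 1)$. Thus
$$S(\theta-t\mathbf 1)>t\ \Rightarrow\ x^*>t,\qquad S(\theta+t\mathbf 1)<-t\ \Rightarrow\ x^*<-t.\tag{2}$$

Let $\sigma_m=1$ if $\mu_m\le0$, and $\sigma_m=-1$ otherwise. For $t\in[0,1]$ we have $a_m(-\sigma_mt)=0$, because the argument of $\Lambda$ is at most $2/n\le p$. On the other side, $a_m(\sigma_mt)=\sigma_mf_m(t)$, where
$$f_m(t)=\frac{t+|\mu_m|}{n}\,v_m(t),\qquad v_m(t)=\Lambda\Big(\frac{2t(t+|\mu_m|)}n\Big).\tag{3}$$

### C.2 Proof of Proposition 5

**Part 1.** Let $\theta^-$ have one member at $1$ and the rest at $-1$, and let $\theta^+=-\theta^-$. It suffices to show that, for each shared prior $\mu$, the squared error $(x^*-\bar\theta)^2$ averages at least $(1-2/n)^2$ over these two teams. By symmetry, assume $\mu\ge0$.

If $\mu\le1$, nobody reveals and $x^*=\mu$, which gives the bound.

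Let $\mu>1$, and suppose that $x^*<1$ for $\theta^-$. The member at $1$ is silent and all outputs are at least $-1$, so $\mu+1<2n$. Proposition 1 then gives $w_m^*\le\Lambda(8)$ for every $m$. Hence
$$2>x^*+1\ge(1-\Lambda(8))(\mu+1).$$
So $\mu$ is bounded independently of $n$. For large $n$ nobody reveals, and $x^*=\mu>1$, a contradiction. The error on $\theta^-$ is therefore at least $2-2/n$, which suffices.

**Part 2.** Let $H=\{m:|\mu_m|\ge3pn/4\}$.

If $|H|\le n/2$, place $H$ at $0$ and everyone else either at $1/2$ or at $-1/2$. Both teams have $S=\bar\mu$, so their decisions have the same sign. One of them has error at least $1/4$.

If $|H|>n/2$, place $\lfloor n/2\rfloor$ members of $H$ at $\theta_m=\sigma_m$, and place the others so that $\bar\theta=0$. Either $|x^*|\ge1/6$, or each chosen member pays at least $G(2\cdot\frac{3p}4\cdot\frac56)=G(5p/4)$.

**Part 3.** Put $t=\min\{1,pn/(2M+2)\}$. For every realization of the priors, the teams $t\mathbf 1$ and $-t\mathbf 1$ both have $S=\bar\mu$. One of them has error at least $t$. Average over the two teams. ∎

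### C.3 Theorem 6: The Upper Bound

Fix an arbitrary sequence of teams. Put $N=4A/\bar p=R_n/2$ and $\gamma_j=\sqrt{A/j}$. Since $\bar\mu=0$, we have $T(1)\le0\le T(-1)$, so $x^*\in[-1,1]$. For decisions in this interval, members with prior $0$ are silent.

**Step 1: The response of the ladder.** We have
$$\Lambda(t)=\int_0^1\mathbf 1[g'(w)<t]\,dw,\qquad G(t)=\int_0^1g'(w)\mathbf 1[g'(w)<t]\,dw.$$
Fubini's theorem gives
$$\int_0^\infty\frac{\Lambda(t)}{t^2}\,dt=\frac1{\bar p},\qquad \int_0^\infty\frac{G(t)}{t^3}\,dt=\frac1{2\bar p}.\tag{4}$$
For $a,u>0$, the substitution $t=2au\sqrt{A/z}$ yields
$$\int_0^\infty s\big(a\sqrt{A/z},u\big)\,dz=a^2Nu,\qquad \int_0^\infty G\big(2au\sqrt{A/z}\big)\,dz=a^2Nu^2.$$
Both integrands are nonincreasing in $z$. The first is at most $a\sqrt{A/z}$, and it vanishes for $z\ge J$ when $a,u\le2$. Comparing sums with integrals gives
$$a^2Nu-2a\sqrt A\le\sum_{j\le J}s(a\gamma_j,u)\le a^2Nu\qquad(a,u\le2),\tag{5}$$
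$$\sum_{j\le J}G(2a\gamma_ju)\le a^2Nu^2.\tag{6}$$

Put $\delta=9/(pn)$. Since $\gamma_J\to p/8$, the holder of a prior $\pm n\gamma_j$ has $|d_m|/n\in[(1-\delta)\gamma_j,(1+\delta)\gamma_j]$.

List the nonzero priors as slots $k=1,\dots,2J$ in order of decreasing size. The pull of slot $k$ lies in an interval of length $b_k=(1+\delta)\gamma_{\lceil k/2\rceil}$. Since $\ln J\sim\ell/2$,
$$V:=\tfrac14\sum_kb_k^2\sim\frac{A\ell}4=\frac{\bar pN\ell}{16},\qquad \frac{nV}{N^2}\sim N.\tag{7}$$

**Step 2: Independent holders.** Draw members $I_1,\dots,I_{2J}$ independently and uniformly. Give slot $k$ to $I_k$ if she holds no earlier slot, and otherwise to a uniformly random unused member. This generates the ladder design. The collision events are independent, with probabilities $(k-1)/n$.

Let $\hat T(x)$ be the sum of pulls computed with $I_k$ in slot $k$. Let $D$ be the sum of $b_k$ over collided slots. For all $x\in[-1,1]$ we have $|T(x)-\hat T(x)|\le D$, and (5) gives, uniformly,
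$$E\hat T(x)=N(\bar\theta-x)+O(\sqrt N).\tag{8}$$

Moreover, $ED\le\sum_k kb_k/n=O(\ell)$ and $\operatorname{Var}D\le\sum_k kb_k^2/n=O(\ell)$. Put $\tau=N^{1/2}\ell^{1/4}=o(\sqrt V)$. Chebyshev's inequality gives
$$P(D>\tau)=O(\sqrt\ell/N)=o(V/N^2).\tag{9}$$

**Step 3: Decision error.** Put $Z=N(x^*-\bar\theta)/\sqrt V$. For $z>0$, let $x_z=\bar\theta+z\sqrt V/N$.

If $Z>z$, then $x_z<x^*\le1$ and $T(x_z)\ge x^*\ge-1$. If also $D\le\tau$, then (8) gives
$$\hat T(x_z)-E\hat T(x_z)\ge(z-\epsilon_n)\sqrt V,$$
where $\epsilon_n\to0$ does not depend on $z$. By (1), for large $n$ this has probability at most $e^{-(z-1)_+^2/2}$.

Since $\max_kb_k=o(\sqrt V)$, Lindeberg's theorem shows that every subsequential limit of $(\hat T(x_z)-E\hat T(x_z))/\sqrt V$ is a centered normal law of variance at most $1$. Thus $\limsup P(Z>z,\ D\le\tau)$ is at most the standard normal tail at $z$. The same holds for $-Z$.

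Integrating against $2z\,dz$, the reverse Fatou lemma gives $\limsup E[Z^2;\,D\le\tau]\le1$. With (7), (9) and $|x^*-\bar\theta|\le2$, we obtain
$$nE(x^*-\bar\theta)^2\le(1+o(1))N.$$

**Step 4: Communication cost.** By (6), the total cost never exceeds $8(1+\delta)^2N$. Fix $\eta>0$. By Step 3, the event $|x^*-\bar\theta|>\eta$ has probability $o(1)$, so it contributes $o(N)$.

Outside this event, a holder $m$ of prior $\mp n\gamma_j$ pays at most
$$G\big(2(1+\delta)\gamma_j(\pm(\theta_m-\bar\theta)+\eta)_+\big).$$
Each holder is uniformly distributed. By (6), these bounds have expected sum at most
$$(1+\delta)^2\frac Nn\sum_m\big[(|\theta_m-\bar\theta|+\eta)^2+\eta^2\big]\le(1+\delta)^2N\big[(1+\eta)^2+\eta^2\big].$$
The last step uses that the preferences have variance at most $1$.

Since $\eta$ is arbitrary, the expected cost is at most $(1+o(1))N$. Adding Step 3 bounds the expected excess loss by $(2+o(1))N=(1+o(1))R_n$. ∎

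### C.4 Theorem 6: The Lower Bound

Following Yao [15], we give one random team on which every fixed $\mu$ does badly. Fix $\eta\in(0,1/4)$. Put $r=1-3\eta$ and $\varepsilon=n^{-1/4}\ell^2$. We use two kinds of preference laws.

- The *main law* $Q_*$ is uniform on $\{t:1-2\eta\le|t|\le1-\eta\}$.
- For each $t$ in the grid $\{0\}\cup\{\pm(1+1/\ell)^{-k}:0\le k\le\ell^2\}$, the *test law* $Q_t^\pm$ puts mass $1/3$ at $t$. It splits the remaining mass between $-1$ and $1$ so that its mean is $\pm\varepsilon$.

Choose $Q_*$ with probability $1-\eta$, and otherwise a uniformly random test law. Then draw the preferences i.i.d. from the chosen law.

We show that every sequence of prior profiles has expected excess loss at least $((1-\eta)r^2-o(1))R_n$. Averaging over any design and letting $\eta\to0$ then proves the bound.

We may restrict to those $n$ for which the expected excess loss is at most $R_n$. There are $O(\ell^2)$ laws, so each has expected excess loss $O(\ell^2R_n)$. Since $\operatorname{Var}\bar\theta\le1/n$, each law satisfies
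$$E(x^*-E\theta_1)^2=O(n^{-1/2}\ell^{5/2})=o(\varepsilon^2).\tag{10}$$
In particular, uniformly over the grid,
$$P(\pm S>0)=1-o(1)\quad\text{under }Q_t^\pm.\tag{11}$$

We now reuse the letters $b,N,V$ for the analogous quantities of the given profile:
$$b_m=f_m(1),\qquad N=\tfrac12\sum_mb_m,\qquad V=\tfrac14\sum_mb_m^2,\qquad \phi=\sum_ma_m.$$
On $[-1,1]$, the range of $a_m$ has length $b_m$. Also $\sum_mf_m(t)=\phi(t)-\phi(-t)$ for $t\in[0,1]$.

**Step 1: Influence is dispersed.** The laws $Q_1^\pm$ are supported on $\{-1,1\}$. There $S=B+\frac12\sum_mb_m\theta_m$ for a constant $B$. If $B\le0$, apply (11) to $Q_1^+$. If $B>0$, apply it to $Q_1^-$ and flip all signs. In both cases,
$$P\Big(\sum_mb_m\theta_m\le0\Big)=o(1)\quad\text{under }Q_1^+.$$
In particular $N>0$.

We use the fourth moment method [16]. Under $Q_1^+$, let $X=\frac12\sum_mb_m(\theta_m-\varepsilon)$. Then $EX=0$ and $EX^2=(1-\varepsilon^2)V$. Since
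$$E(\theta_m-\varepsilon)^4=(1-\varepsilon^2)(1+3\varepsilon^2)\le3(1-\varepsilon^2)^2,$$
we have $EX^4\le3(EX^2)^2$. Hölder's inequality gives $EX_-=\frac12E|X|\ge\sqrt{EX^2/12}$.

On the other hand, $P(X\le-N\varepsilon)=o(1)$, so Cauchy–Schwarz gives $EX_-\le N\varepsilon+o(\sqrt V)$. Hence
$$\sqrt V\le4N\varepsilon.\tag{12}$$

**Step 2: The total response is nearly linear.** Put $B'=\bar\mu+\frac13(\phi(1)+\phi(-1))$. Under $Q_t^\pm$,
$$ES=B'+\tfrac13(\phi(t)-Nt)\pm N\varepsilon.$$
A mean and a median differ by at most one standard deviation, so (11) gives $\pm ES\ge-\sqrt V$. Combining both signs with (12),
$$\big|B'+\tfrac13(\phi(t)-Nt)\big|\le5N\varepsilon.$$
Taking $t=0$ shows $|B'|\le5N\varepsilon$. Hence $|\phi(t)-Nt|\le30N\varepsilon$ on the grid. Since $\phi$ is monotone, it follows that
$$\phi(t)=(1+O(1/\ell))Nt\quad(\varepsilon\ell\le|t|\le1),\qquad \sup_{|t|\le1}|\phi(t)-Nt|=o(N).\tag{13}$$

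**Step 3: Linearity forces variance.** Put $\Gamma_m=(1+|\mu_m|)/n$. By (3), $f_m(t)\le\Gamma_m\Lambda(2\Gamma_mt)$, with equality at $t=1$. Therefore
$$\int_0^1\frac{f_m(t)}{t^2}\,dt\le2\Gamma_m^2\int_0^{2\Gamma_m}\frac{\Lambda(u)}{u^2}\,du\le\min\Big\{\frac{2\Gamma_m^2}{\bar p},\ \frac{2\Gamma_mb_m}{p}\Big\}.$$
The first bound in the minimum is (4). The second holds because $\Lambda$ is nondecreasing and vanishes on $[0,p]$.

Call $m$ *heavy* if $\Gamma_m\ge\sqrt\ell$. Uniformly over heavy members and $t\in[1/2,1]$,
$$f_m(t)=(1-o(1))\Gamma_m.\tag{14}$$
Sum the first bound over heavy members and the second over the rest:
$$\int_0^1\frac{\phi(t)-\phi(-t)}{t^2}\,dt\le(1+o(1))\frac{8V}{\bar p}+\frac{4N\sqrt\ell}{p}.$$
By (13), the left side is at least $(2-o(1))N\ln\frac1{\varepsilon\ell}=(\frac12-o(1))N\ell$. Thus
$$V\ge(1-o(1))\frac{\bar pN\ell}{16}.\tag{15}$$
Together with (12), this also shows $N\to\infty$.

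**Step 4: Variance becomes decision error.** From now on, work under $Q_*$. For a heavy member, $|a_m(\theta_m)|$ is $0$ with probability $1/2$, and otherwise it is $(1-o(1))b_m$ by (14). The other members satisfy $\sum b_m^2\le2N\sqrt\ell=o(V)$. Hence $\operatorname{Var}S\sim V$.

Fix $z\in\mathbb R$ and put $t=z\sqrt V/N$, which tends to $0$ by (12). Let $\Delta=S(\theta)-S(\theta-t\mathbf 1)$. Summing over the two intervals $[a,b]$ that support $Q_*$, (13) gives
$$E\Delta=\frac1{2\eta}\sum_{[a,b]}\int_0^t\big(\phi(b-u)-\phi(a-u)\big)\,du=(1+o(1))Nt.$$
The same identity for the monotone function $a_m$ gives $E|a_m(\theta_m)-a_m(\theta_m-t)|\le b_m|t|/\eta$. Consequently,
$$\operatorname{Var}\Delta\le\sum_mb_m^2|t|/\eta=o(V).$$
Since $t/\sqrt V=z/N\to0$, we obtain
$$\frac{S(\theta-t\mathbf 1)-t}{\sqrt V}=\frac{S(\theta)}{\sqrt V}-z+o_P(1).\tag{16}$$

By (1), the variables $(S-ES)/\sqrt V$ have bounded fourth moments. So every subsequence has a further subsequence along which they converge in law to some $Y$ of mean $0$ and variance $1$, and along which $ES/\sqrt V\to\zeta\in[-\infty,\infty]$.

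Along it, (2) and (16) give, for each $z>0$,
$$\liminf P\big(N|x^*|/\sqrt V>z\big)\ge P(|Y+\zeta|>z).$$
Fatou's lemma yields $\liminf N^2E(x^*)^2/V\ge E(Y+\zeta)^2\ge1$. Therefore
$$E(x^*)^2\ge(1-o(1))\,V/N^2.\tag{17}$$

**Step 5: Responsiveness costs communication.** This step adapts the payment identity of [17]. In (3), $g'(v_m(t))=2t(t+|\mu_m|)/n$ wherever $v_m(t)>0$. Hence, as Stieltjes integrals,
$$g(v_m(r))=\int_0^r\frac{2t(t+|\mu_m|)}n\,dv_m(t)=2\int_0^rt\,df_m(t)-\frac2n\int_0^rt\,v_m(t)\,dt.$$
The subtracted term is at most $1/n$. Sum over $m$, integrate by parts, and use (13):
$$\sum_mg(v_m(r))\ge(2r^2-o(1))N.$$

If $\sigma_m\theta_m>0$ and $|x^*|\le\eta$, then Proposition 1 gives $w_m^*\ge v_m(r)$. By (10), this event has probability at least $\frac12-o(1)$, uniformly in $m$. Thus
$$E\sum_mg(w_m^*)\ge(r^2-o(1))N.\tag{18}$$

**Step 6: Conclusion.** We have $(x^*-\bar\theta)^2\ge(1-\eta)(x^*)^2-\bar\theta^2/\eta$. Also $nE\bar\theta^2\le1$ and $1-\eta\ge r^2$. By (15), (17) and (18), the expected excess loss under $Q_*$ is at least
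$$(r^2-o(1))\Big(\frac{\bar pn\ell}{16N}+N\Big)-\frac1\eta\ \ge\ (r^2-o(1))R_n,$$
where the last step is the AM–GM inequality. The law $Q_*$ is chosen with probability $1-\eta$, which completes the proof. ∎
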